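# On Minimax Rates in Two Long Sequential MNAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted estimators and tests for sequential missing-not-at-random models keep only the subjects observed at all later times, so their effective sample size decays exponentially with the length of the study. We ask how much of this loss is unavoidable when the target is the mean of a bounded function of the first variable and the target law is unrestricted. First, suppose that, through the visit after the first missed one, each response probability depends only on the next variable and lies in $[1/a,1/b]$, where $a>b>1$. For known response probabilities, we find the minimax error up to constants for every sample size $n$ and study length. If $\sqrt a-\sqrt b>1$, the squared error in long studies has order $n^{-\theta}$, where $a^{1-\theta/2}+b^{1-\theta/2}=a-b$. The same rate governs testing a Verma constraint against a difference in means. For categorical data, estimating the response probabilities costs at most a logarithmic factor. Second, we study a tree-shaped model in which each response probability is a product of factors of two categorical variables. This model is always identified, yet as the tree and then the sample grow, the minimax error tends to the magnetization of an Ising model. The limit is positive exactly when the factors may vary by a ratio greater than three.

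## 1 Introduction

Graphical models have produced many missing-not-at-random (MNAR) mechanisms under which the distribution of interest is identified (Mohan et al., 2013; Bhattacharya et al., 2019; Nabi et al., 2020). Nabi and Bhattacharya (2023) showed that several of these can also be checked against data. They treat their sequential models as submodels of the permutation model of Robins (1997), and test the extra restrictions after intervening to set all later missingness indicators to one. The intervention is implemented by inverse weighting, which discards every subject with a later gap. They observe that the usable sample shrinks as the tests proceed, and suggest looking for more efficient methods.

This raises a question about the models themselves. *How much of the shrinking sample is forced on every method?* The question has content even for a single mean. Suppose response at each visit depends on the value at the next visit. Correcting for nonresponse at the first visit requires the second value, correcting for that requires the third, and so on to the end of the study.

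We answer the question in two sparse submodels of the sequential MNAR model, with categorical variables and no restriction on the target law.

1. **One-step dependence.** We determine the minimax error jointly in the sample size and the study length, up to constants for known propensity scores and up to a logarithm for estimated ones. The exponent is explicit. It is exact in the worst case over what subjects do after a missed visit. We also give a slightly weaker lower bound for each fixed such behavior.
2. **Testing.** Under the same mechanisms, this error is also the order of the smallest detectable violation of a Verma constraint, when violations are measured by a difference in means.
3. **Branching dependence.** For multiplicative propensity scores on a binary or ternary tree, we compute exactly the error that remains when the tree, and then the sample, grow without bound. Wider trees are covered under an additional bound on the response rates.

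Existing estimation theory for these models, including Malinsky et al. (2022) and Guo and Nabi (2026), holds the number of variables fixed. Phung et al. (2025) study identification and imputation when some patterns have no support. The closest minimax result we know is that of Polyanskiy et al. (2017). They estimate the probability of an entire binary string under completely random erasures, and find a transition from parametric to slower polynomial rates. A single mean is easy to estimate under such erasures, whereas here the mechanism makes it hard. Like them, we obtain lower bounds from signed measures that missingness nearly annihilates; Ray Choudhury et al. (2026) use a related device for logistic regression. Hu and Wager (2023) find overlap-dependent exponents in off-policy evaluation under a mixing assumption, which we do not make.

Proofs appear in the Appendix.

## 2 Notations and Preliminaries

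Let $X=(X_1,\dots,X_K)$, where each variable takes values in a fixed set of size $m\ge2$. The indicator $R_k$ equals one when $X_k$ is recorded. We see $n$ independent copies of the observed data $O$, consisting of $R$ and the recorded values. The *target law* $p(X)$ is arbitrary. The parameter is
$$\mu=E f(X_1),$$
where $f$ is a known function into $[-1,1]$ that takes both values $\pm1$. Write $R_{\prec k}=(R_1,\dots,R_{k-1})$, $X_{\succ k}=(X_{k+1},\dots,X_K)$ and $\bar R_j=R_1\cdots R_j$. By convention $X_{K+1}$ is a constant and $R_{K+1}=1$.

In the *sequential MNAR model*, the propensity score $p(R_k=1\mid R_{\prec k},X)$ depends on $X$ only through $X_{\succ k}$. Fix $a>b>1$. We call a sequential MNAR mechanism *one-step* if, for every $k$,
$$p(R_k=1\mid R_{\prec k},X)=\pi_k(X_{k+1})\in[1/a,\,1/b]\quad\text{whenever }R_1=\dots=R_{k-2}=1.\tag{1}$$
Condition (1) applies through the visit that follows the first missed one. Afterwards any sequential MNAR behavior is allowed, including dropout. Two cases will be useful:

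- The *chain mechanism* uses $\pi_k(X_{k+1})$ after every history. In its missing data DAG, the only edges into $R$ are $X_{k+1}\to R_k$.
- The *withdrawal mechanism* sets $R_k=0$ whenever (1) does not apply.

The scores are identified, because
$$\pi_k(x)=p(R_k=1\mid \bar R_{k-1}=1,\ R_{k+1}=1,\ X_{k+1}=x).\tag{2}$$
Put $g_k=1/\pi_k(X_{k+1})$ and $G_j=g_1\cdots g_j$, with $G_0=1$. Then $E(\bar R_j\mid X)=1/G_j$, so the target law is identified as well.

The *minimax error* of a model is the infimum of those $\varepsilon$ for which some estimator satisfies $P(|\hat\mu-\mu|>\varepsilon)\le1/8$ throughout the model. For the one-step model we denote it by $\varepsilon_{n,K}$, or by $\varepsilon^{\circ}_{n,K}$ if the estimator is given the mechanism. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$ and $b$ unless stated otherwise.

## 3 Weighting Without Complete Cases

The usual estimator averages $\bar R_KG_Kf(X_1)$. The second moment of this quantity is at least $b^KE f(X_1)^2$.

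Take $K=2$ and any constant $c$. The weight $R_1R_2\,g_1g_2$ has the same conditional mean given $X$ as
$$cR_1+R_1R_2\,(g_1-c)\,g_2 .$$
This is the augmentation of Robins et al. (1994), applied to the weight itself. Only the deviation $g_1-c$ now requires a complete case. For longer studies we treat $g_2$ in the same way, then $g_3$, and stop once the accumulated weight exceeds $n$. The result is
$$\phi=f(X_1)\sum_{j=1}^K c_j\,\bar R_j\,\mathbb I(G_{j-1}\le n)\prod_{k<j}(g_k-c),\qquad c_j=c\ \ (j<K),\quad c_K=g_K.\tag{3}$$
The $j$th term involves only $X_1,\dots,X_j$, so $\phi$ is computable from the record before the first gap.

Each step multiplies the remaining bias by $1-c\pi_k$. The constant $c$ is chosen before $\pi_k$ is seen, as in the control of a system with uncertain gain (Ranade and Sahai, 2019). If $|1-c\pi_k|\le g_k^{-\theta/2}$ always holds, the bias at the stopping time is at most $n^{-\theta/2}$. Requiring equality at $g_k=a$ and at $g_k=b$ gives
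$$c=a-a^{1-\theta/2}=b+b^{1-\theta/2},$$
which determines $\theta$. The next section shows that when this $\theta$ is below one, no estimator has a better exponent.

## 4 Minimax Rates and Detection Limits

### 4.1 One-step models with known propensity scores

Let $\lambda=(\sqrt a-\sqrt b)^2$. The function $t\mapsto a^{1-t/2}+b^{1-t/2}$ decreases from $a+b$ to $\sqrt a+\sqrt b$ on $[0,1]$. Hence, if $\lambda>1$, there is a unique $\theta\in(0,1)$ with
$$a^{1-\theta/2}+b^{1-\theta/2}=a-b.\tag{4}$$
Define
$$r_{n,K}^2=\begin{cases}1/n,&\lambda<1,\\ \min\{K,\log n\}/n,&\lambda=1,\\ \min\{\lambda^K/n,\ n^{-\theta}\},&\lambda>1.\end{cases}$$

**Theorem 1.** *In the one-step model with known mechanism, $\varepsilon^\circ_{n,K}\asymp r_{n,K}$ for all $n\ge2$ and $K\ge1$. The sample mean of (3), with $c$ as specified in Appendix A.1, attains this rate.*

When $\lambda>1$, each additional visit multiplies the squared rate by $\lambda$. This continues until $K$ is about $(1-\theta)\log n/\log\lambda$, after which further visits cost only a constant factor.

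**Remark 1.** The estimator ignores everything after the first gap, and deleting data cannot weaken a lower bound. Theorem 1 therefore also holds under monotone dropout with known continuation probabilities $\pi_k(X_{k+1})\in[1/a,1/b]$.

For $\lambda>1$, the lower bound uses the withdrawal mechanism. The loss of the root-$n$ rate, however, does not depend on anyone leaving the study. Set
$$\theta'=\log\frac{a+b}{a-b}\Big/\log\frac{a+b}{\sqrt a+\sqrt b},$$
which is less than one exactly when $\lambda>1$.

**Theorem 2.** *Fix any one-step mechanism in which each $\pi_k$, $k<K$, takes both values $1/a$ and $1/b$. With this mechanism known and $n\ge2$, the squared minimax error over target laws is $\gtrsim r_{n,K}^2$ if $\lambda\le1$, and $\gtrsim\min\{\lambda^K/n,\ n^{-\theta'}\}$ if $\lambda>1$.*

For such a chain mechanism with $\lambda>1$, the exponent in long studies thus lies between $\theta$ and $\theta'$. We do not determine it exactly.

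### 4.2 One-step models with estimated propensity scores

Some scores cannot be estimated well, since few subjects reach late visits without a gap and some values are rare. We replace each score by an upper confidence limit based on (2). This keeps estimation errors from compounding along the product in (3).

**Theorem 3.** *In the one-step model with unknown mechanism, for all $n\ge2$ and $K\ge1$,*
$$\varepsilon_{n,K}\asymp r_{n,K}\quad(\lambda<1),\qquad r_{n,K}\lesssim\varepsilon_{n,K}\lesssim r_{n,K}\log n\quad(\lambda\ge1).$$
*The constants depend only on $a$, $b$ and $m$.*

### 4.3 Testing a Verma constraint

Add a baseline indicator $R_0$ and consider
$$H_0:\ R_0\perp\!\!\!\perp (X_1,\dots,X_K).$$
This is the first of the restrictions that separate the sequential missing-at-random model from the permutation model. Nabi and Bhattacharya (2023) test it as a Verma constraint, that is, as an independence under $\mathrm{do}(R_1=\dots=R_K=1)$.

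Suppose we have $n$ subjects at each level of $R_0$. Within each group the later indicators follow a one-step mechanism, which may differ between the groups. The *detection limit* is the infimum of those $\zeta$ for which some test has both error probabilities at most $1/4$, uniformly, when testing $H_0$ against
$$\big|E\{f(X_1)\mid R_0=1\}-E\{f(X_1)\mid R_0=0\}\big|\ge\zeta .$$

**Theorem 4.** *In this setting, the detection limit has order $r_{n,K}$ if the two one-step mechanisms are known. If they are unknown, it satisfies the bounds given for $\varepsilon_{n,K}$ in Theorem 3.*

### 4.4 Extensions to propensity scores with several parents

With one parent per indicator, the error tends to zero uniformly in $K$. With two parents this can fail.

Index the variables by a complete $d$-ary tree of depth $D\ge1$, where $d\ge2$. Use breadth-first order, so that $X_1$ is at the root. Let $\mathrm{suc}(v)$ denote the $d$ vertices directly below $v$, and fix $0<w_-<w_+<1$. In the *tree model*, the indicators are independent given $X$, and
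$$\pi_v:=p(R_v=1\mid X)=\prod_{u\in\mathrm{suc}(v)}w_u(X_u),\qquad w_u(\cdot)\in[w_-,w_+].$$
Leaves are recorded with probability $w_+^d$. This model is sequential MNAR and also block-parallel in the sense of Mohan et al. (2013). It is identified at every depth, and its propensity scores stay bounded away from zero and one.

Put $\gamma=w_+/w_-$, $\rho=(\gamma-1)/(\gamma+1)$ and $\bar w=2w_+/(1+\gamma)$. Let $\eta_*$ be the largest fixed point in $[0,1]$ of
$$F(\eta)=\frac{(1+\rho\eta)^d-(1-\rho\eta)^d}{(1+\rho\eta)^d+(1-\rho\eta)^d}.$$
This is the classical recursion for the Ising model on a $d$-ary tree at inverse temperature $\frac12\log\gamma$. Its fixed point $\eta_*$ is the root magnetization under the all-plus boundary condition (see Lyons, 1989).

**Theorem 5.** *Let $\varepsilon^{\rm tree}_{n,D}$ be the minimax error in the tree model with unknown factors $w_u$.*

*(i) $\lim_{n\to\infty}\limsup_{D\to\infty}\varepsilon^{\rm tree}_{n,D}\le\eta_*$.*

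*(ii) If $d\bar w^d<1$, then $\varepsilon^{\rm tree}_{n,D}\ge\eta_*$ whenever $n\le\frac12(d\bar w^d)^{-D}$. This holds even if the factors are known.*

*(iii) $\eta_*>0$ if and only if $\gamma>(d+1)/(d-1)$. For $d\in\{2,3\}$, equality holds in (i) for all $w_-$ and $w_+$.*

For the binary tree, the limiting error is therefore
$$\eta_*=0\quad(\gamma\le3),\qquad \eta_*=\frac{\sqrt{(\gamma-3)(\gamma+1)}}{\gamma-1}\quad(\gamma>3).$$

**Remark 2.** The two hard laws in part (ii) share one mechanism, and both satisfy every restriction of the graph. A goodness-of-fit test of the graph therefore gives no warning of the problem.

## 5 Numerical Illustrations

The table evaluates the formulas of Section 4.1. The exponents refer to squared error in long studies, so an exponent of one is the parametric rate.

| Range of response probabilities | $\lambda$ | Minimax exponent (Theorem 1) | Ceiling on the exponent (Theorem 2) |
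|---|---|---|---|
| $[0.3,\,0.9]$ | 0.60 | 1 | 1 |
| $[0.2,\,0.9]$ | 1.40 | 0.71 | 0.73 |
| $[0.1,\,0.2]$ | 0.86 | 1 | 1 |
| $[0.1,\,0.5]$ | 3.06 | 0.41 | 0.42 |
| $[0.1,\,0.8]$ | 4.18 | 0.25 | 0.26 |

Response probabilities of at least $1/4$ always give $\lambda<1$. The last three rows show that more response can make inference harder. A binary chain with response probabilities $0.1$ and $0.2$ allows root-$n$ estimation at every length. If the second probability is raised to $0.8$, the worst-case error in long studies is at least of order $n^{-0.131}$.

For a binary tree with $w_-=0.2$ and $w_+=0.8$, we get $\eta_*=\sqrt5/3\approx0.745$, for a parameter that lies in $[-1,1]$. A smaller error requires a sample size of order at least $K^{2.28}$.

## 6 Conclusions

The exponential loss from complete-case weighting is only partly intrinsic. Under one-step dependence it can always be replaced by a polynomial rate, and (4) gives the best worst-case exponent when root-$n$ estimation is impossible. Under branching dependence, identification and bounded propensity scores do not guarantee consistency uniformly in the number of variables. Three questions remain open: the exact exponent for the chain mechanism, the need for the logarithm in Theorem 3, and the analogue of Theorem 5 for general sparse graphs.

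---

# APPENDIX

Section A.1 proves the upper bounds in Theorems 1 and 3. Section A.2 proves Theorem 2, the remaining lower bounds for the one-step model, and Theorem 4. Section A.3 proves Theorem 5. We write $r=r_{n,K}$.

## A Proofs

### A.1 Upper bounds

Take $t=\theta$ if $\lambda>1$ and $n^{-\theta}\le\lambda^K/n$, and take $t=1$ otherwise. Put
$$s=1-\frac t2,\qquad \kappa=\frac{a-b}{a^s+b^s},\qquad c=a-\kappa a^s=b+\kappa b^s.$$
Thus $\kappa=1$ when $t=\theta$, while $\kappa=\sqrt\lambda$ and $c=\sqrt{ab}$ when $t=1$. The function $g\mapsto|g-c|-\kappa g^s$ is convex and vanishes at $a$ and $b$. Hence
$$|g-c|\le\kappa g^s\qquad(b\le g\le a).\tag{5}$$

Let $\hat g_k$ be fixed functions of $X_{k+1}$ with $b\le\hat g_k\le g_k$ almost surely. Define $\hat G_j$ and $\hat\phi$ by substituting $\hat g$ for $g$ in $G_j$ and in (3), including in $c_K$. Put
$$u_k=1-\pi_k\hat g_k,\qquad \tau=\max\{j\le K:\hat G_{j-1}\le n\},\qquad V_j=\kappa^{2(j-1)}\,\hat G_{j-1}^{1-t}\,\mathbb I(j\le\tau).$$
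Since $b^{\tau-1}\le n$, we have $\tau\le J:=\min\{K,\ 1+\lfloor\log n/\log b\rfloor\}$.

**Lemma 1.** *We have $\sum_jV_j\lesssim nr^2$, $E\hat\phi^2\lesssim nr^2$, and*
$$|E\hat\phi-\mu|\lesssim r+\sum_{j\le J}\big\{E(u_j^2/G_{j-1})\;EV_j\big\}^{1/2}.\tag{6}$$

*Proof.* If $t=1$, then $\sum_jV_j\le\sum_{j\le J}\lambda^{j-1}\lesssim nr^2$. If $t=\theta$, the nonzero $V_j$ grow by a factor of at least $b^{1-\theta}$ at each step, and the last is at most $n^{1-\theta}=nr^2$. This proves the first claim.

By (5), $|\hat\phi|\le\sum_{j\le\tau}\bar R_jB_j$, where $B_j=a\kappa^{j-1}\hat G_{j-1}^s$. For $j\le\tau$,
$$E(\bar R_jB_j^2\mid X)=B_j^2/G_j\le a^2V_j.$$
If $\kappa<1$, then $t=1$, and Minkowski's inequality gives $E\hat\phi^2\le a^2/(1-\kappa)^2$. If $\kappa\ge1$, then $B_{j+1}\ge\sqrt b\,B_j$, so the sum is at most a constant times its last nonzero term. Hence $\hat\phi^2\lesssim\sum_{j\le\tau}\bar R_jB_j^2$, and the second claim follows.

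For the bias, let $e_k=\pi_k(\hat g_k-c_k)$. Then $e_K=0$ and $c_j\pi_j=1-e_j-u_j$. Telescoping gives
$$E(\hat\phi\mid X)=f(X_1)\sum_{j\le\tau}c_j\pi_j\prod_{k<j}e_k=f(X_1)\Big[1-\prod_{k\le\tau}e_k-\sum_{j\le\tau}u_j\prod_{k<j}e_k\Big].$$
By (5),
$$\Big|\prod_{k\le j}e_k\Big|\le\kappa^j\hat G_j^s/G_j\le\kappa^j\hat G_j^{-t/2}.$$
The product up to $\tau$ vanishes if $\tau=K$. Otherwise $\hat G_\tau>n$, and its absolute value is at most $\kappa^\tau n^{-t/2}\lesssim r$. Finally,
$$\mathbb I(j\le\tau)\Big|\prod_{k<j}e_k\Big|\le (V_j/G_{j-1})^{1/2},$$
and the Cauchy–Schwarz inequality gives (6). ∎

**Theorem 1, upper bound.** Take $\hat g=g$, so that every $u_k$ is zero. By Lemma 1, the sample mean of $\phi$ has mean squared error $\lesssim r^2$. Apply Markov's inequality. ∎

**Theorem 3, upper bound.** Constants may now depend on $m$. Changing $n$ by a bounded factor changes $r$ by a bounded factor, and bounded $n$ is trivial. We may therefore use a pilot sample and a main sample, each of size $n$.

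Let $q_{kx}$ be the probability of the conditioning event in (2). By (1),
$$q_{kx}\ge a^{-1}E\{\mathbb I(X_{k+1}=x)/G_{k-1}\}.\tag{7}$$
In particular, values with $q_{kx}=0$ have probability zero and can be ignored. Let $N_{kx}$ count the pilot subjects in this event, and let $\hat\pi_k(x)$ be the fraction of them with $R_k=1$. Put $L_k=k+1+\log m$. Define $1/\hat g_k(x)$ as the projection of
$$\hat\pi_k(x)+\sqrt{L_k/N_{kx}}$$
onto $[1/a,1/b]$, with $\hat g_k(x)=b$ if $N_{kx}=0$.

Conditionally on $N_{kx}>0$, Hoeffding's inequality gives $|\hat\pi_k(x)-\pi_k(x)|\le\sqrt{L_k/N_{kx}}$ except with probability $2e^{-2L_k}$. If $nq_{kx}\ge16L_k$, Chernoff's bound gives $N_{kx}\ge nq_{kx}/2$ except with probability $e^{-2L_k}$. The total exceptional probability is at most $3m\sum_ke^{-2L_k}<1/16$.

Outside the exceptional event, $b\le\hat g_k\le g_k$ and
$$0\le u_k(x)\le4a\sqrt{L_k/(nq_{kx})}\qquad\text{for all }k,x.$$
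When $nq_{kx}<16L_k$, this bound holds simply because $u_k\le1$. With (7), it yields $E(u_k^2/G_{k-1})\le16a^3mL_k/n$, conditionally on the pilot sample. The sum in (6) is then
$$\lesssim n^{-1/2}\sum_{j\le J}(L_j\,EV_j)^{1/2}.$$
If $\lambda<1$, then $V_j\le\lambda^{j-1}$ and this is $\lesssim n^{-1/2}$. In general it is at most
$$n^{-1/2}\Big(\sum_{j\le J}L_j\Big)^{1/2}\Big(\sum_jEV_j\Big)^{1/2}\lesssim Jr\lesssim r\log n.$$
Average $\hat\phi$ over the main sample. Its variance is $\lesssim r^2$ by Lemma 1, and Markov's inequality at level $1/16$ completes the proof. ∎

### A.2 Lower bounds

Restrict $X_1$ to two values on which $S=f(X_1)$ equals $\pm1$. Restrict each later variable to two values, labelled $0$ and $1$, at which the preceding inverse propensity score equals $g(0)=a$ and $g(1)=b$. Regard $Y=(X_2,\dots,X_K)$ as a binary word.

Given a law $p$ for $Y$, let $p_0$ make $S$ a fair sign independent of $Y\sim p$. Given a function $\psi$ with $|\psi|\le1/2$, let $p_\pm$ have density $1\pm S\psi(Y)$ with respect to $p_0$. Then $\mu(p_0)=0$ and $\mu(p_\pm)=\pm E_p\psi$.

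**Lemma 2.** *Fix the mechanism, and suppose $\chi^2:=E_0[\{E_0(S\psi\mid O)\}^2]\le1/(4n)$. Then the law of the observed sample under either $p_+$ or $p_-$ is within total variation distance $0.27$ of its law under $p_0$. The minimax error is at least $E_p\psi$.*

*Proof.* The likelihood ratio for one observation is $1\pm E_0(S\psi\mid O)$. The distance is therefore at most
$$\tfrac12\{(1+\chi^2)^n-1\}^{1/2}\le\tfrac12(e^{1/4}-1)^{1/2}<0.27.$$
Any test between $p_+$ and $p_-$ thus has error probabilities summing to at least $0.46$. The sign of an estimator with error below $E_p\psi$ would give a sum of at most $1/4$. ∎

Both constructions below use the signed weights
$$\xi(0)=\frac a{a-b},\quad\xi(1)=\frac{-b}{a-b},\qquad\text{which satisfy}\qquad\sum_y\xi(y)=1,\quad\sum_y\frac{\xi(y)}{g(y)}=0.\tag{8}$$
Let $T$ be the first index with $R_T=0$, and set $T=K+1$ for a complete case. For an observed outcome $o$,
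$$E_0(S\psi\mid O=o)\,P_0(O=o)=\tfrac12\sum_{x=(x_1,y)} f(x_1)\,\psi(y)p(y)\,P(O=o\mid X=x).\tag{9}$$
We use two facts about this sum.

- If $o$ has $T=1$, then (9) is zero. Indeed, $X_1$ is unrecorded and enters no propensity score.
- If $o$ has $T=k\in\{2,\dots,K\}$, then $P(O=o\mid X=x)$ depends on $x_k$ only through the factor $1/g(x_k)$. Indeed, $X_k$ is unrecorded, scores before time $k$ obey (1), and scores from time $k$ onward do not involve $X_k$.

**Theorem 2.** Let $p^*$ make the letters of $Y$ independent, with probabilities proportional to $\sqrt{g(y)}$. For $0\le j\le K-1$, let $\nu_j$ be the signed product measure obtained from $p^*$ by replacing the law of each of the first $j$ letters by $\xi$. It has total mass one, and its density with respect to $p^*$ is
$$U_j=\lambda^{-j/2}\prod_{k=2}^{j+1}(-1)^{X_k}\sqrt{g(X_k)}.$$

Take $p=p^*$ for now. By (8) and the two facts, $E_0(SU_j\mid O)=0$ when $T\le j+1$. When $T>j+1$, the variable $SU_j$ is observed. Hence
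$$W_j:=E_0(SU_j\mid O)=\bar R_{j+1}SU_j,\qquad E_0W_j^2\le E_0(U_j^2/G_j)=\lambda^{-j}.$$
For $i<j$, the tower property gives $E_0(W_iW_j)=E_0(U_iU_j/G_{i+1})$. This is zero, since summing over $x_{i+2}$ produces the factor $\sum_y\xi(y)/g(y)$.

*Case $\lambda<1$.* Apply Lemma 2 with the constant $\psi=1/(2\sqrt n)$.

*Case $\lambda=1$.* Let $J'=\min\{K,\ 1+\lfloor\log n/(2\log a)\rfloor\}$ and
$$\psi=c_0(nJ')^{-1/2}\sum_{j=0}^{J'-1}U_j .$$
Orthogonality gives $\chi^2\le c_0^2/n$. Since $|U_j|\le a^{j/2}\le n^{1/4}$, we have $|\psi|\le c_0\sqrt{J'}\,n^{-1/4}$. Lemma 2 therefore applies for a small constant $c_0=c_0(a)$, and $E_p\psi=c_0\sqrt{J'/n}\gtrsim r$.

*Case $\lambda>1$.* Put $\Lambda=(a+b)/(\sqrt a+\sqrt b)$, $j^*=\log n/(2\log\Lambda)$ and $j=\min\{K-1,\lfloor j^*\rfloor\}$. Now take
$$p=\frac12p^*+\frac12\frac{|\nu_j|}{\|\nu_j\|_1},\qquad\psi=\omega\,\frac{\nu_j}{p},\qquad\omega=\frac{\lambda^{j/2}}{4\sqrt n}.$$
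Since $\|\nu_j\|_1=\{(a+b)/(a-b)\}^j$, we have $|\psi|\le2\omega\|\nu_j\|_1=\Lambda^j/(2\sqrt n)\le1/2$.

The quantity $\chi^2$ is the sum over $o$ of the square of (9) divided by $P_0(O=o)$. Expression (9) depends only on $\psi p=\omega\nu_j$, and each denominator is at least half its value under $p^*$. Therefore $\chi^2\le2\omega^2\lambda^{-j}=1/(8n)$. By Lemma 2 the minimax error is at least $\omega$. The result follows because $\lambda^{j^*}/n=n^{-\theta'}$. ∎

**Theorems 1 and 3, lower bounds.** Theorem 2 covers $\lambda\le1$, so let $\lambda>1$. Use the withdrawal mechanism.

For a word $v$, write $|v|$ for its length, and write $G(v)$ and $\xi(v)$ for the products of $g$ and $\xi$ over its letters. Grow a binary tree from the empty word, extending $v$ by both letters exactly when $G(v)\le n$ and $|v|<K-1$. Let $\mathcal L$ be its set of leaves. Every leaf $z$ has $G(z)\le an$. Identify each leaf with a value of $Y$ by padding it with ones; $G(z)$ and $|z|$ still refer to the unpadded word.

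Define $\nu(z)=\xi(z)$ on $\mathcal L$. By (8), the leaves extending any node $v$ have total $\nu$-mass $\xi(v)$. In particular, $\nu$ has total mass one. Put
$$Z=\sum_{z\in\mathcal L}\frac{\sqrt{G(z)}}{(a-b)^{|z|}},\qquad p(z)=\frac{\sqrt{G(z)}}{Z\,(a-b)^{|z|}},\qquad\psi(z)=\operatorname{sign}\{\xi(z)\}\sqrt{\frac{G(z)}{4a^3n}}.$$
Then $|\psi|\le1/2$ and $\psi p=\nu/(Z\sqrt{4a^3n})$, so
$$E_p\psi=\frac1{Z\sqrt{4a^3n}}.\tag{10}$$

*Step 1: early gaps carry no information.* Consider the observable event
$$A=\{T=1\}\cup\{2\le T\le K-2,\ \ a^2G_{T-2}\le n\}.$$
Take an outcome $o\in A$ with $T=k\ge2$, and let $v=(x_2,\dots,x_{k-1})$ be its recorded prefix. Under withdrawal, $P(O=o\mid X=x)$ does not depend on coordinates after $x_{k+2}$. Since $a^2G(v)\le n$ and $|v|+3\le K-1$, every three-letter extension of $v$ is a node of the tree. Summing $\nu$ over the later coordinates therefore gives $\xi(v)\xi(x_k)\xi(x_{k+1})\xi(x_{k+2})$. The sum over $x_k$ in (9) now vanishes by (8). Thus $E_0(S\psi\mid O)=0$ on $A$.

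*Step 2: late gaps are rare.* Fix $Y$, with leaf $z$. Let $i\ge0$ be the first index such that $a^2G_i>n$ or $i\ge K-3$. Outside $A$ we have $T-2\ge i$, so $P(A^c\mid X)\le1/G_i$. Moreover, $G(z)\le a^3G_i$. In the first case this follows from $G(z)\le an$, and in the second from $G(z)\le G_{K-1}\le a^2G_i$. By Step 1 and Jensen's inequality,
$$\chi^2\le E_0\{\psi^2\,\mathbb I(A^c)\}\le E_p\Big\{\frac{G(z)}{4a^3n}\cdot\frac{a^3}{G(z)}\Big\}=\frac1{4n}.$$

*Step 3: the separation.* Fix $s>0$, and draw letters independently with probabilities proportional to $g^s$ until a leaf is reached. Summing the probabilities of the leaves gives
$$\sum_{z\in\mathcal L}\frac{G(z)^s}{(a^s+b^s)^{|z|}}=1.$$
With $s=1-\theta/2$, equation (4) shows that the leaves with $G(z)>n$ contribute at most $n^{(\theta-1)/2}$ to $Z$. All other leaves have length $K-1$. With $s=1/2$, the identity $a-b=\sqrt\lambda\,(\sqrt a+\sqrt b)$ shows that these contribute at most $\lambda^{-(K-1)/2}$. Lemma 2 and (10) now give
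$$\varepsilon_{n,K}\ \ge\ \varepsilon^\circ_{n,K}\ \gtrsim\ \frac1{n^{\theta/2}+\sqrt n\,\lambda^{-(K-1)/2}}\ \gtrsim\ r.\qquad∎$$

**Theorem 4.** Estimate the mean in each group to within $\varepsilon$ with probability $7/8$, using Theorem 1 or Theorem 3. Reject when the two estimates differ by more than $2\varepsilon$. For $\zeta>4\varepsilon$, both error probabilities are at most $1/4$.

For the lower bound, give both groups the mechanism used in the lower bound of Theorem 1. Compare the pair of target laws $(p_0,p_0)$ with the pair $(p_0,p_+)$. The first satisfies $H_0$, and the second has mean difference $E_p\psi\gtrsim r$. By Lemma 2, the error probabilities of any test sum to at least $0.73$. ∎

### A.3 The tree model

Let $\eta_0=1$ and $\eta_{h+1}=F(\eta_h)$. Since $F$ is continuous and increasing with $F(0)=0$ and $F(1)<1$, the sequence $\eta_h$ decreases to $\eta_*$. The root is at level zero.

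**Theorem 5(i).** First suppose that the factors are known. For each vertex $v$ with at least $h$ levels below it, we construct a statistic $H_v^{(h)}$. It depends only on the observed data in the first $h-1$ levels strictly below $v$, and satisfies
$$|\pi_vE(H_v^{(h)}\mid X)-1|\le\eta_h.\tag{11}$$
Start with $H_v^{(0)}=0$. Put $c=2/(w_-+w_+)$, so that $|1-cw_u|\le\rho$. For $u\in\mathrm{suc}(v)$, define
$$C_u=c+R_u\{1/w_u(X_u)-c\}H_u^{(h)},\qquad H_v^{(h+1)}=\frac{2\prod_{u\in\mathrm{suc}(v)}C_u}{(1+\rho\eta_h)^d+(1-\rho\eta_h)^d}.$$
Because the indicators are independent given $X$,
$$w_uE(C_u\mid X)=1+(1-cw_u)\{\pi_uE(H_u^{(h)}\mid X)-1\}\in[1-\rho\eta_h,\ 1+\rho\eta_h].$$
The $C_u$ involve disjoint subtrees, so they are independent given $X$. Multiplying these bounds over $u$ proves (11) for $h+1$. At the root we obtain
$$\big|E\{R_1f(X_1)H_1^{(h)}\}-\mu\big|\le\eta_h.\tag{12}$$

Now let the factors be unknown. Fix $h\ge1$ and let $D\ge h+1$. The observed law $q$ of levels $0,\dots,h$ is determined by the target law and the factors on levels up to $h+1$. These parameters range over a compact set that does not depend on $D$, and both $q$ and $\mu$ are continuous on it.

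Suppose two parameter values give the same $q$, and let $v$ be at a level below $h$. Since all scores are positive, the same configurations of $X_{\mathrm{suc}(v)}$ have positive probability under both. On these configurations the two scores $\pi_v$ agree, because each equals
$$p(R_v=1\mid X_{\mathrm{suc}(v)},\,R_{\mathrm{suc}(v)}=1).$$
The statistic built from the first set of factors therefore satisfies (12) under both parameter values. Its expectation depends only on $q$, so the two means differ by at most $2\eta_h$.

By compactness, parameters whose laws $q$ are within $2n^{-1/4}$ in $\ell_1$ have means within $2\eta_h+o(1)$. Collect all parameters whose $q$ is within $n^{-1/4}$ of the empirical law, and report the midpoint of the range of their means (or zero if there are none). The true parameter is included with probability tending to one, uniformly, because $q$ lives on a fixed finite set. The error is then at most $\eta_h+o(1)$, uniformly in $D\ge h+1$. Letting $h\to\infty$ proves (i). ∎

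**Theorem 5(ii).** Use binary variables with $w_u=w$, where $w(0)=w_-$ and $w(1)=w_+$. Label the root values so that $f(0)=1$ and $f(1)=-1$. Let $\delta_x$ denote a point mass. Define finite measures on configurations of a subtree of height $h$ by $P_0=\delta_0/w_-$, $Q_0=\delta_1/w_+$, and
$$P_{h+1}=\frac{\delta_0\otimes P_h^{\otimes d}}{w_-}+\frac{\delta_1\otimes Q_h^{\otimes d}}{w_+},\qquad Q_{h+1}=\frac{\delta_0\otimes Q_h^{\otimes d}}{w_-}+\frac{\delta_1\otimes P_h^{\otimes d}}{w_+}.$$
The first coordinate is the top vertex of the subtree. Let $\alpha_h$ and $\beta_h$ be the masses of $P_h$ and $Q_h$. Induction gives
$$\frac{\alpha_h-\beta_h}{\alpha_h+\beta_h}=\rho\eta_h,\qquad\frac{\alpha_h^d-\beta_h^d}{\alpha_h^d+\beta_h^d}=\eta_{h+1}.\tag{13}$$

Let $\tilde P_h$ and $\tilde Q_h$ be these measures multiplied by $w(x_{\rm top})$. Thus
$$\tilde P_{h+1}=\delta_0\otimes P_h^{\otimes d}+\delta_1\otimes Q_h^{\otimes d},\qquad\tilde Q_{h+1}=\delta_0\otimes Q_h^{\otimes d}+\delta_1\otimes P_h^{\otimes d}.$$
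They have a common mass $M_h$, with $M_0=1$ and $M_{h+1}=\alpha_h^d+\beta_h^d$. Since $1/w_-+1/w_+=2/\bar w$, we have $\alpha_h+\beta_h=2M_h/\bar w$. Convexity then gives
$$M_{h+1}\ge2(M_h/\bar w)^d.\tag{14}$$

Apply the missingness mechanism of the subtree to $\tilde P_h$ and $\tilde Q_h$. Call the resulting observed measures $P_h^{\rm obs}$ and $Q_h^{\rm obs}$, and let $\ell_h$ be their $\ell_1$ distance. We compare them at height $h+1$.

- If the top variable is missing, they coincide. Both $\tilde P_{h+1}$ and $\tilde Q_{h+1}$ have marginal $P_h^{\otimes d}+Q_h^{\otimes d}$ below the top, and no score in the subtree involves the top variable.
- If the top variable is recorded as $0$, its score $\prod_uw(x_u)$ supplies one factor to each subtree below it. The two observed measures are then $(P_h^{\rm obs})^{\otimes d}$ and $(Q_h^{\rm obs})^{\otimes d}$.
- If it is recorded as $1$, the same two measures appear in the opposite order.

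Replacing one tensor factor at a time gives $\ell_{h+1}\le2dM_h^{d-1}\ell_h$. With (14) and $\ell_0\le2$, we obtain
$$\ell_D/M_D\le2(d\bar w^d)^D.$$
By (13), the target laws $\tilde P_D/M_D$ and $\tilde Q_D/M_D$ have means $\pm\eta_D$. Their observed samples are within total variation distance $n(d\bar w^d)^D\le1/2$. An estimator with error below $\eta_D$ would distinguish them with error probabilities summing to at most $1/4$, which is impossible. The minimax error is therefore at least $\eta_D\ge\eta_*$. ∎

**Theorem 5(iii).** Write $F(\eta)=\tanh\{d\operatorname{artanh}(\rho\eta)\}$. If $d\rho>1$, then $F'(0)>1$ and $F(1)<1$, so $F$ has a positive fixed point. If $d\rho\le1$, strict concavity of $\tanh$ on $(0,\infty)$ gives $F(\eta)<d\rho\eta\le\eta$ for every $\eta>0$, so $\eta_*=0$. The condition $d\rho>1$ is equivalent to $\gamma>(d+1)/(d-1)$.

Equality in (i) is immediate when $\eta_*=0$. When $\eta_*>0$, we have $\bar w<(d-1)/d$. Then $d\bar w^d<1/2$ for $d=2$ and $d\bar w^d<8/9$ for $d=3$, so (ii) gives equality. For $d=2$, the positive fixed point solves $1+\rho^2\eta^2=2\rho$, which yields the formula stated after the theorem. ∎
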